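# A Short Convergence Proof for the Distributed Bregman-Distance Penalty Algorithm in Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider agents that minimize the maximum of their convex costs over a time-varying network by the exact-penalty algorithm of Srivastava, Nedić and Stipanović. We give a short proof of the main theorem of those authors: with probability one, all agents converge to a common solution and to the optimal value. The setting is theirs. A solution exists, subgradients are bounded, and their errors are unbiased with bounded variance. The weights are doubly stochastic and bounded below on a periodically connected network. The Bregman distances are convex in the second argument, and the step sizes are square-summable but not summable. The proof rests on one Lyapunov function, the Bregman distance to a solution plus the variance of the agents' estimates. It needs no duality, no products of weight matrices and no separate consensus analysis. The only theorem it quotes is the convergence of nonnegative supermartingales.

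## 1 Introduction

In distributed min-max optimization, agents with private costs seek a decision that makes the largest cost as small as possible, while communicating only with their neighbors. Srivastava, Nedić and Stipanović proposed an exact-penalty method for this problem in [18] and extended it to Bregman distances in [19]. Their main result [19, Theorem 3] is the almost sure convergence of the iterates under noisy subgradients and a time-varying network. Our purpose is to prove this result more simply.

The proof in [19] follows the Euclidean analysis of Ram, Nedić and Veeravalli [15] and has two stages. The first shows that the disagreement among the agents, weighted by the step sizes, is summable. It expands the iterates in products of weight matrices, imports a geometric rate for these products from [12], and estimates the resulting convolutions. The second stage inserts this bound in a descent relation and applies the Robbins–Siegmund theorem [16]. The later proof of Doan, Bose, Nguyen and Beck [8] has the same two stages, although it treats only exact subgradients, a fixed graph and monotone step sizes. So does the analysis of Aghajan and Touri [1] for random networks.

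Here we remove the first stage. Adding a quadratic to the Bregman distance makes it strongly convex in the iterate, so averaging lowers it by the squared lengths of the links in use. Over one connectivity period these links join all the iterates, and the decrease is at least a multiple of $\Delta^2$, where $\Delta$ is the diameter of those iterates. Apart from one zero-mean term, every error in the descent relation is at most $\Delta$ times a quantity of the order of the step size. Completing the square therefore gives a nonnegative supermartingale, which yields agreement and optimality together. In this way one path inequality, our Lemma 2, replaces Lemmas 2–4 of [19] and the mixing theorem behind them. We also verify exactness of the penalty directly, without the saddle-point theorem.

The ingredients have precedents. The variance is the Lyapunov function of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [13] for pure averaging (see also [14]), where its decrease serves to prove a contraction rate. Keeping the decrease due to averaging inside a Euclidean descent relation appears in [17]. Koloskova et al. [10] combine optimality and consensus errors over time windows, for smooth costs and with a contraction rate as a hypothesis. Lemma 2 is a path argument of the kind used for Poincaré inequalities [7], and the one-step Bregman inequality is standard [2, 5]. Our contribution is to apply the path argument to the actual iterates, across both agents and time, so that no contraction rate has to be proved or assumed.

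Section 2 states the problem. Section 3 gives the algorithm, the assumptions and the proof, and makes explicit three conventions that the proof in [19] also uses. Section 4 explains why we make no corresponding claim for the primal-dual algorithm of [19]. Section 5 concludes.

**Notation:** We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $[W]_{ij}$ for the entries of a matrix $W$. An arbitrary norm is allowed in [19]. Nothing is lost by our choice, because the algorithm does not involve the norm, and a change of norm affects only the constants in the assumptions.

## 2 Problem Formulation

Let $V=\{1,\dots,m\}$ be the set of agents. Agent $i$ holds a convex function $f_i:\mathbb R^n\to\mathbb R$, and $X\subseteq\mathbb R^n$ is closed and convex. The problem is

$$\min_{x\in X} f(x),\qquad f(x)=\max_{i\in V}f_i(x). \tag{1}$$

Its solution set $X^*$ is assumed nonempty, and its optimal value is denoted by $\eta^*$.

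A differentiable, strongly convex function $\omega$ on a closed convex set generates the *Bregman distance*

$$B(y,u)=\omega(y)-\omega(u)-\langle\nabla\omega(u),y-u\rangle .$$

We take this term to include the following two properties, for some $\sigma>0$ and all $y,u$ in the set:

$$B(y,u)\ge\frac{\sigma}{2}\|y-u\|^2,\qquad B(y,u)\to0\ \text{ as } u\to y. \tag{2}$$

The first is strong convexity. The second is part of the usual definition of a Bregman function [4]. It is automatic when $\omega$ is convex and differentiable on an open convex set containing the given set, since $\nabla\omega$ is then continuous. It is not listed separately in [19], but it is used in the last paragraph of the proof of Theorem 3 there.

## 3 Exact Penalty Function Approach

Fix penalty parameters $r_i>1$. For $z=(x,\eta)$ in $Z=X\times\mathbb R$, define

$$F_i(z)=\frac{\eta}{m}+r_i\max\{0,f_i(x)-\eta\},\qquad F(z)=\sum_{i=1}^mF_i(z).$$

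### 3.1 Equivalence Between Min-Max and Penalty Formulations

**Lemma 1.** *We have $F\ge\eta^*$ on $Z$, with equality exactly on $Z^*=X^*\times\{\eta^*\}$.*

*Proof.* If $\eta\ge f(x)$, then $F(x,\eta)=\eta$. If $\eta<f(x)$, the penalty of an agent with $f_i(x)=f(x)$ gives $F(x,\eta)>\eta+(f(x)-\eta)=f(x)$. Hence $F(x,\eta)\ge f(x)\ge\eta^*$. The first inequality is tight exactly when $\eta=f(x)$, and the second exactly when $x\in X^*$. □

### 3.2 Penalty-Based Algorithm

Let $B_x$ and $B_\eta$ be Bregman distances on $X$ and $\mathbb R$, generated by $\omega_x$ and $\omega_\eta$. Their sum $B$ is the Bregman distance on $Z$ generated by $\omega(x,\eta)=\omega_x(x)+\omega_\eta(\eta)$, and it satisfies (2).

Agent $i$ maintains an estimate $z_k^i=(x_k^i,\eta_k^i)$, starting from a possibly random point of $Z$. Given a weight matrix $W_k$ and a step size $\alpha_k>0$, it computes

$$v_k^i=(\tilde x_k^i,\tilde\eta_k^i)=\sum_{j=1}^m[W_k]_{ij}z_k^j, \tag{3}$$

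$$z_{k+1}^i=\operatorname{argmin}_{z\in Z}\left\{\alpha_k\langle g_k^i+\xi_k^i,z\rangle+B(z,v_k^i)\right\}, \tag{4}$$

where

$$g_k^i=\Big(r_i\chi_k^i\,\nabla f_i(\tilde x_k^i),\ \frac1m-r_i\chi_k^i\Big),\qquad \xi_k^i=\big(r_i\chi_k^i\,\varepsilon_k^i,\ 0\big).$$

Here $\chi_k^i$ is the indicator of $f_i(\tilde x_k^i)\ge\tilde\eta_k^i$, the vector $\nabla f_i(\tilde x_k^i)$ is a subgradient of $f_i$, and $\varepsilon_k^i$ is the error in its evaluation. Thus $g_k^i$ is a subgradient of $F_i$ at $v_k^i$. The minimization in (4) separates in $x$ and $\eta$, so (3)–(4) is algorithm (10)–(11) of [19].

### 3.3 Assumptions

Let $\mathcal F_k$ be the $\sigma$-field generated by the iterates up to time $k$.

**Assumption 1.** *The matrices $W_k$ satisfy the following.*

*(a) For some $\gamma\in(0,1)$, all diagonal entries and all positive entries of every $W_k$ are at least $\gamma$.*

*(b) Every $W_k$ is doubly stochastic.*

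*(c) For some integer $Q\ge1$ and every period $I_\ell=\{\ell Q,\dots,(\ell+1)Q-1\}$, the links $(i,j)$ with $[W_k]_{ij}>0$ for some $k\in I_\ell$ form a strongly connected graph on $V$.*

**Assumption 2.** *There are constants $C$ and $\nu$ such that, for all $i$ and $k$:*

*(a) Every subgradient of $f_i$ at a point of $X$ has norm at most $C$.*

*(b) With probability 1, $\mathbb E[\varepsilon_k^i\mid\mathcal F_k]=0$ and $\mathbb E[\|\varepsilon_k^i\|^2\mid\mathcal F_k]\le\nu^2$.*

**Assumption 3.** *The distances $B_x$ and $B_\eta$, and hence $B$, are convex in the second argument.*

These are Assumptions 1–3 of [19] in the form in which they are used there: a link is a pair with positive weight, and the errors are conditioned on the past iterates.

Put $L=1+(C+1+\nu)\max_i r_i$. By Assumption 2, each $F_i$ is $L$-Lipschitz on $Z$. Since $\chi_k^i$ is $\mathcal F_k$-measurable, we also have

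$$\|g_k^i\|\le L,\qquad \mathbb E[\xi_k^i\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi_k^i\|^2\mid\mathcal F_k]\le L^2. \tag{5}$$

### 3.4 Algorithm Convergence

We use Doob's convergence theorem in the following form [9, Section 4.2].

**Theorem 1.** *Let $Y_\ell$ be finite nonnegative random variables adapted to a filtration $\mathcal G_\ell$, with $\mathbb E[Y_{\ell+1}\mid\mathcal G_\ell]\le Y_\ell$ for all $\ell$. Then $Y_\ell$ has a finite limit with probability 1.*

Integrability of $Y_0$ is not needed, since the integrable case applies to $Y_\ell\mathbf 1_{\{Y_0\le R\}}$ for each integer $R$.

We follow the algorithm one period at a time. The total step size of period $\ell$ and the mean estimate at its start are

$$a_\ell=\sum_{k\in I_\ell}\alpha_k,\qquad p_\ell=\frac1m\sum_{i=1}^m z_{\ell Q}^i .$$

We measure the spread of the iterates during the period in two ways:

$$\Delta_\ell=\operatorname{diam}\{z_k^i: i\in V,\ \ell Q\le k\le(\ell+1)Q\},\qquad J_\ell=\sum_{k\in I_\ell}\sum_{i,j}[W_k]_{ij}\|z_{k+1}^i-z_k^j\|^2 .$$

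The next lemma is our only use of connectivity.

**Lemma 2.** *Under Assumption 1, $J_\ell\ge2\kappa\Delta_\ell^2$, where $\kappa=\gamma/(2m(Q+1))$.*

*Proof.* Take the $m(Q+1)$ pairs $(i,k)$ in the definition of $\Delta_\ell$ as vertices. Join $(j,k)$ and $(i,k+1)$ by an undirected edge whenever $[W_k]_{ij}>0$. The diagonal weights connect all copies of the same agent, so this graph is connected by Assumption 1(c).

Two vertices that realize the diameter are therefore joined by a simple path with fewer than $m(Q+1)$ edges. Each edge of the path contributes its own term to $J_\ell$, with weight at least $\gamma$. The triangle and Cauchy–Schwarz inequalities give $\Delta_\ell^2\le m(Q+1)J_\ell/\gamma$. □

Our Lyapunov function is

$$U_\ell(y)=\sum_{i=1}^m\Big(B(y,z_{\ell Q}^i)+\|z_{\ell Q}^i-p_\ell\|^2\Big),\qquad y\in Z .$$

**Lemma 3.** *Under Assumptions 1–3, there is a constant $K$ such that for every $y\in Z$ and $\ell\ge0$, with probability 1,*

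$$\mathbb E\big[U_{\ell+1}(y)+\kappa\Delta_\ell^2\mid\mathcal F_{\ell Q}\big]\le U_\ell(y)-a_\ell\big(F(p_\ell)-F(y)\big)+Ka_\ell^2 .$$

*Proof.* Write $p=p_\ell$, $\Delta=\Delta_\ell$ and $e_k^i=\alpha_k(L+\|\xi_k^i\|)$. Consider one update, with $k\in I_\ell$ and $i\in V$. Put $z^+=z_{k+1}^i$, $z^j=z_k^j$ and $w_j=[W_k]_{ij}$, and drop the indices of $v,g,\xi,\alpha,e$. The points $z^+$, $v$ and $p$ lie in the convex hull of a set of diameter $\Delta$, so they are within $\Delta$ of one another.

The optimality condition for (4) is $\langle\alpha(g+\xi)+\nabla\omega(z^+)-\nabla\omega(v),\,u-z^+\rangle\ge0$ for all $u\in Z$. By the definition of $B$, this is the same as

$$B(u,z^+)+B(z^+,v)\le B(u,v)+\alpha\langle g+\xi,u-z^+\rangle . \tag{6}$$

Taking $u=v$ and using (2), we get $\|z^+-v\|\le e/\sigma$.

Next take $u=y$. The subgradient inequality at $v$ and the Lipschitz property give

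$$\langle g,y-z^+\rangle\le F_i(y)-F_i(v)+L\Delta\le F_i(y)-F_i(p)+2L\Delta .$$

Also $\langle\xi,y-z^+\rangle\le\langle\xi,y-p\rangle+\|\xi\|\Delta$. Hence (6) and Assumption 3 yield

$$B(y,z^+)\le\sum_jw_jB(y,z^j)+\alpha\big(F_i(y)-F_i(p)+\langle\xi,y-p\rangle\big)+2e\Delta . \tag{7}$$

For the quadratic part, expand $\|(z^j-z^+)+(z^+-p)\|^2$ and average with the weights $w_j$:

$$\|z^+-p\|^2+\sum_jw_j\|z^+-z^j\|^2=\sum_jw_j\|z^j-p\|^2+2\langle z^+-v,\,z^+-p\rangle . \tag{8}$$

The last term is at most $2e\Delta/\sigma$.

Add (7) and (8), and sum over $i\in V$ and $k\in I_\ell$. Since the columns of $W_k$ sum to 1, the quantities $\sum_i\big(B(y,z_k^i)+\|z_k^i-p\|^2\big)$ telescope. At $k=\ell Q$ this quantity equals $U_\ell(y)$. At $k=(\ell+1)Q$ it is at least $U_{\ell+1}(y)$, because the mean minimizes the sum of squared distances. Therefore

$$U_{\ell+1}(y)+J_\ell\le U_\ell(y)-a_\ell\big(F(p)-F(y)\big)+\langle N,y-p\rangle+cS\Delta,$$

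where $c=2+2/\sigma$, $N=\sum_{k\in I_\ell}\sum_i\alpha_k\xi_k^i$ and $S=\sum_{k\in I_\ell}\sum_ie_k^i$. Now $J_\ell\ge2\kappa\Delta^2$ by Lemma 2, while $cS\Delta\le\kappa\Delta^2+c^2S^2/(4\kappa)$. Thus

$$U_{\ell+1}(y)+\kappa\Delta^2\le U_\ell(y)-a_\ell\big(F(p)-F(y)\big)+\langle N,y-p\rangle+\frac{c^2S^2}{4\kappa}.$$

Both $p$ and $U_\ell(y)$ are $\mathcal F_{\ell Q}$-measurable. By (5), we have $\mathbb E[N\mid\mathcal F_{\ell Q}]=0$ and, using Minkowski's inequality, $\mathbb E[S^2\mid\mathcal F_{\ell Q}]\le(2mLa_\ell)^2$. The lemma follows with $K=(cmL)^2/\kappa$. □

We can now prove the main result, which is Theorem 3 of [19].

**Theorem 2.** *In the setting of Section 2, let $r_i>1$ for all $i$, and let Assumptions 1–3 hold. Suppose that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then there is a random point $x^*\in X^*$ such that, with probability 1, the iterates of (3)–(4) satisfy*

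$$x_k^i\to x^*\quad\text{and}\quad\eta_k^i\to\eta^*\qquad\text{for all } i\in V.$$

*Proof.* We have $\sum_\ell a_\ell=\infty$ and $\sum_\ell a_\ell^2\le Q\sum_k\alpha_k^2<\infty$. For $y\in Z^*$, set

$$Y_\ell=U_\ell(y)+\sum_{s<\ell}\Big(a_s\big(F(p_s)-\eta^*\big)+\kappa\Delta_s^2\Big)+K\sum_{s\ge\ell}a_s^2 .$$

This variable is $\mathcal F_{\ell Q}$-measurable, and all its terms are nonnegative by Lemma 1. Lemma 3 says that $\mathbb E[Y_{\ell+1}\mid\mathcal F_{\ell Q}]\le Y_\ell$, so $Y_\ell$ converges with probability 1. The middle sum is then bounded and nondecreasing, and the last sum tends to 0. Hence, with probability 1,

$$U_\ell(y)\ \text{converges},\qquad \sum_\ell a_\ell\big(F(p_\ell)-\eta^*\big)<\infty,\qquad \Delta_\ell\to0 . \tag{9}$$

Choose finitely many points of $Z^*$ whose affine hull contains $Z^*$. Almost every outcome satisfies (9) at all of these points, and we fix such an outcome. Since $U_\ell(y)-m\omega(y)$ is affine in $y$, the sequence $U_\ell(y)$ then converges for *every* $y\in Z^*$.

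By (2) and (9), the sequence $p_\ell$ is bounded. Since $\sum_\ell a_\ell=\infty$, we also have $\liminf_\ell F(p_\ell)=\eta^*$. As $Z$ is closed and $F$ is continuous, Lemma 1 shows that a subsequence of $p_\ell$ converges to a point $z^*=(x^*,\eta^*)\in Z^*$.

Along this subsequence $z_{\ell Q}^i\to z^*$ for all $i$, because $\Delta_\ell\to0$. By (2), $U_\ell(z^*)\to0$ along it. But $U_\ell(z^*)$ converges, so its limit is 0. Using (2) once more, we get $z_{\ell Q}^i\to z^*$ along the full sequence, and $\Delta_\ell\to0$ gives $z_k^i\to z^*$ for all $i$. □

The affine-hull step is needed because $z^*$ is random, whereas the exceptional set in (9) may depend on $y$. This point is passed over in [19]. It is usually handled with a countable dense set of solutions [3, 6], and our argument is a finite variant of that device.

The proof evaluates $\nabla\omega$ only at the iterates and their convex combinations. It therefore also applies when $\omega_x$ is differentiable only on a convex subset of $X$ containing the iterates, provided that (2) and Assumption 3 hold for second arguments in that subset. This covers the entropy on the simplex with strictly positive initial points.

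## 4 A Remark on the Primal-Dual Approach

Theorem 5 of [19] asserts that a second, primal-dual algorithm converges when the constraint sets are compact and the solution is unique. That statement needs a further hypothesis. The obstruction is the classical spiraling of gradient steps on a bilinear function, which the extragradient method [11] avoids.

Take $m=2$, $f_1(x)=x$ and $f_2(x)=-x$, with both $x$ and $\eta$ constrained to $[-1,1]$. The unique solution is $x^*=0$. Use Euclidean distances, exact gradients, all weights equal to $1/2$, and $\alpha_k=1/(2k+2)$. Before projection, the updates (38) of [19] are

$$x_{k+1}^i=\tilde x_k^i-\alpha_k\mu_k^if_i',\qquad \eta_{k+1}^i=\tilde\eta_k^i-\alpha_k\big(\tfrac12-\mu_k^i\big),\qquad \mu_{k+1}^i=\mu_k^i+\alpha_k\big(f_i(\tilde x_k^i)-\tilde\eta_k^i\big),$$

where the multipliers $\mu_k^i$ are constrained to $[0,1]$.

Start from $x_0^i=1/10$, $\eta_0^i=0$ and $\mu_0^i=1/2$. While no projection is active, we have $\tilde x_k^i=s_k$, $\tilde\eta_k^i=0$, $\mu_k^1=\frac12+u_k$ and $\mu_k^2=\frac12-u_k$, where

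$$s_{k+1}=s_k-\alpha_ku_k,\qquad u_{k+1}=u_k+\alpha_ks_k .$$

Each step rotates $(s_k,u_k)$ by $\arctan\alpha_k$ and multiplies its squared length by $1+\alpha_k^2$. Since $\prod_k(1+\alpha_k^2)\le e^{\pi^2/24}<4$, the length stays in $[1/10,1/5]$. By induction, no projection is ever active. The angles tend to 0 and have an infinite sum, so $\limsup_k s_k\ge1/10$. Hence the agents' estimates do not converge to $x^*$.

## 5 Conclusion

We proved the convergence theorem for the exact-penalty algorithm of [19] from one descent inequality and one path inequality. The variance term in the Lyapunov function absorbs all errors caused by disagreement, so agreement need not be established beforehand. The min-max structure enters only through Lemma 1. The same proof therefore applies, under Assumptions 1 and 3 and the same step-size conditions, to any sum of convex Lipschitz functions that attains its minimum, with subgradients and errors satisfying (5).
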